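# Eigenvalue Ordering in Nonlinear Eigenvector Problems for Minimization Over the Joint Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a locally Lipschitz function over the joint numerical range of $d\ge2$ Hermitian or real symmetric matrices of size $n$. For two Hermitian matrices and a convex objective, Lu showed that the global minimizers are the solutions of a nonlinear eigenvector problem (NEPv) that belong to the smallest eigenvalue. For more matrices the range need not be convex, and this characterization fails. We show that a global minimizer still solves the NEPv with one of the $\lfloor d/2\rfloor$ smallest eigenvalues in the Hermitian case with $n\ge d$, and with one of the $d-1$ smallest in the real case with $n\ge 2d-1$. Both bounds are sharp. For smaller $n$, one more position in the spectrum can occur. In the real case we find exactly when, in terms of the Radon–Hurwitz numbers. In the Hermitian case we do so unless $d\equiv1\pmod{48}$, where fewer than $\log_2 d$ values of $n$ remain undecided. For $n\ge2d$ we also prove a sharp bound for block vectors of any width.

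## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $A_1,\dots,A_d\in\mathbb K^{n\times n}$ be Hermitian, with $d\ge2$. The subject of this paper is the problem

$$\min_{y\in W}F(y),\qquad W=\{\rho(x):x\in\mathbb K^n\setminus\{0\}\},\qquad \rho(x)=\Big[\frac{x^HA_1x}{x^Hx},\dots,\frac{x^HA_dx}{x^Hx}\Big]^T, \tag{1}$$

where $F:\mathbb R^d\to\mathbb R$ is locally Lipschitz. The set $W$ is the joint numerical range. In terms of $x$, the problem reads

$$\min_{x\ne0}\ \mathcal F(x):=F(\rho(x)). \tag{2}$$

The choice $F(y)=\|y\|_2$ gives the Crawford number, and $F(y)=\max_jy_j$ arises in multicast beamforming [1]. Nonconvex objectives appear in backward error analysis [2] and in monotone nonlinear eigenvector problems [3].

For $\mathbb K=\mathbb C$, $d=2$ and convex $F$, Lu [1, Thm. 1] proved that $x$ is a global minimizer of (2) if and only if it solves an eigenvalue problem with eigenvector nonlinearity (NEPv) for the *smallest* eigenvalue. This ordering tells an algorithm which eigenvector to follow. The proof separates $W$ from a sublevel set of $F$, so it needs $W$ to be convex. The same is true of the extension to $d$ matrices suggested in [1, Sec. 7], and of the treatment of three matrices and a rational objective in [2]. Convexity is guaranteed for $\mathbb K=\mathbb R$, $d=2$, $n\ge3$ [4], and for $\mathbb K=\mathbb C$, $d=3$, $n\ge3$ [5], but not for larger $d$.

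Without convexity, the available general tool is local. Second-order conditions provide multipliers for which the Hessian of the Lagrangian has bounded index; see Arutyunov [6]. Better bounds at global solutions are known for special problems. Examples are Yuan's result on two quadratic constraints [7] and the theorem of Chen and Yuan on the maximum of three real quadratic forms [8]. Agrachev and Lerario [9] relate inertia indices to the topology of solution sets of quadratic systems.

Our main result extends the eigenvalue ordering to every $d$, with no convexity assumption on $W$ or on $F$. Global minimality improves the local bound by one position for every $d$ in the real case, and for every odd $d$ in the complex case, except in a short range of sizes $n$. In the real case, this range is determined by the Radon–Hurwitz numbers. We show by examples that the bounds cannot be lowered. The only cases left open have $\mathbb K=\mathbb C$ and $d\equiv1\pmod{48}$. We also treat block vectors with $p$ columns for $n\ge2d$. The resulting sharp bound applies below the rank threshold of Au-Yeung and Poon [5], Barvinok [10] and Pataki [11], where convexity is lost.

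Section 2 states the main results. Section 3 treats the distance function, and Section 4 reduces general objectives to it. Block vectors are considered in Section 5. Section 6 contains the examples, and Section 7 concludes.

**Notation.** We put $c=1$ if $\mathbb K=\mathbb R$ and $c=2$ if $\mathbb K=\mathbb C$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The eigenvalues of a Hermitian matrix $H$ are $\lambda_1(H)\le\dots\le\lambda_n(H)$. The projective space of a subspace $U\subset\mathbb K^n$ is $P(U)$, and $[x]$ is the line through $x$. We write $\partial F$ for the Clarke subdifferential. It is the usual subdifferential if $F$ is convex, and $\{\nabla F\}$ if $F$ is $C^1$. Its values are nonempty, compact and convex, and it is locally bounded with a closed graph [14, Sec. 2.1].

## 2 Optimality conditions and eigenvalue ordering

The NEPv associated with (2) is

$$H(g)x=\lambda x,\qquad H(g):=\sum_{j=1}^dg_jA_j,\qquad\text{for some } g\in\partial F(\rho(x)). \tag{3}$$

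The *position* of an eigenvalue $\lambda$ of $H$ is one plus the number of eigenvalues of $H$ strictly below $\lambda$, counted with multiplicity. For $\ell\le n$, the position is at most $\ell$ if and only if $\lambda\le\lambda_\ell(H)$. We say that $x$ solves (3) *in position at most $\ell$* if this holds for some $g$ satisfying (3).

Two arithmetic functions of an integer $k\ge1$ will be needed. If $k$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, let

$$r_{\mathbb R}(k)=8a+2^b$$

be the Radon–Hurwitz number. Let $r_{\mathbb C}(k)$ be the largest $r$ such that the coefficients of $1,t,\dots,t^{r-1}$ in the power series $(\log(1+t)/t)^k$ are integers. This integrality condition goes back to Atiyah and Todd [13].

**Lemma 1.** *We have $r_{\mathbb C}(k)=1$ for odd $k$, and $r_{\mathbb C}(k)=2$ for even $k$ not divisible by $24$. For every $k$, the number $r_{\mathbb C}(k)$ is finite and $2^{r_{\mathbb C}(k)-1}$ divides $k$.*

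*Proof.* See Appendix A. □

We call $(d,n)$ *exceptional* if, for an integer $k\ge1$,

$$d=ck+1\qquad\text{and}\qquad k+1\le n\le k+r_{\mathbb K}(k). \tag{4}$$

Since $r_{\mathbb K}(k)\le k$, this cannot happen for $\mathbb K=\mathbb C$, $n\ge d$, or for $\mathbb K=\mathbb R$, $n\ge2d-1$.

**Theorem 1.** *Let $F$ be locally Lipschitz, $d\ge2$, and $x\in\mathbb K^n\setminus\{0\}$.*

*(a) If $x$ is a local minimizer of $\mathcal F$, then $x$ solves (3) in position at most $\lfloor(d-1)/c\rfloor+1$.*

*(b) Suppose that $x$ is a global minimizer of $\mathcal F$ or, more generally, that $\rho(x)$ is a local minimizer of $F$ over $W$. If $(d,n)$ is not exceptional, then $x$ solves (3) in position at most*

$$\Big\lfloor\frac{d-2}{c}\Big\rfloor+1=\begin{cases}\lfloor d/2\rfloor,&\mathbb K=\mathbb C,\\ d-1,&\mathbb K=\mathbb R.\end{cases}$$

For an exceptional pair, part (a) applies and gives the bound $k+1$, one more than the bound in (b). Part (a) is a second-order condition of the classical kind [6], and we include it for comparison. The new content is part (b) and its sharpness.

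**Theorem 2** (Sharpness). *Each of the following occurs for suitable matrices and a function $F(y)=\|y-z\|^2$.*

*(a) The bound in Theorem 1(a) is attained at a local minimizer, for all $d\ge2$ and all $n$ not less than that bound.*

*(b) The bound in Theorem 1(b) is attained at a global minimizer, for all $d\ge2$ and all $n$ not less than that bound.*

*(c) Position $k+1$ is attained at a global minimizer for every exceptional pair if $\mathbb K=\mathbb R$, and for every exceptional pair with $n\le k+2$ if $\mathbb K=\mathbb C$.*

By Lemma 1, part (c) covers all complex exceptional pairs unless $24$ divides $k$. For example, the real exceptional sizes for $d=2,3,4,5$ are $\{2\}$, $\{3,4\}$, $\{4\}$, $\{5,6,7,8\}$. The complex ones for $d=3,5,7,9$ are $\{2\}$, $\{3,4\}$, $\{4\}$, $\{5,6\}$.

Theorem 1 contains the characterization in [1] and adds a third equivalent condition to it.

**Corollary 1.** *Let $F$ be convex, $\mathbb K=\mathbb C$ and $d=2$. Then $x$ is a local minimizer of $\mathcal F$ if and only if it is a global minimizer, if and only if it solves (3) with $\lambda=\lambda_1(H(g))$.*

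*Proof.* A local minimizer solves (3) in position one by Theorem 1(a). If $x$ solves (3), then for all $y\in W$,

$$F(y)-F(\rho(x))\ge g^T(y-\rho(x))\ge\lambda_1(H(g))-\lambda .$$

As in [1], position one therefore implies global minimality. □

The convexity theorems of [4, 5] quoted in the introduction are the first instances of the threshold (4). In those cases Theorem 1(b) gives position one. Applied to $F(y)=\|y-z\|^2$, it then separates each $z\notin W$ from $W$ by a hyperplane.

## 3 The distance problem

In this section $z\in\mathbb R^d$ is fixed and $\varphi(x)=\|\rho(x)-z\|^2$. Let $x$ be a local minimizer of $\varphi$ with $\|x\|=1$ and $\rho(x)\ne z$. Put

$$g=\rho(x)-z,\qquad H=H(g),\qquad\lambda=g^T\rho(x).$$

Let $N$ be the span of the eigenvectors of $H$ with eigenvalues below $\lambda$, and let $k=\dim_{\mathbb K}N$. Our task is to bound $k$.

### 3.1 Local minimizers

For $w\perp x$ and real $t$,

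$$\rho(x+tw)=\rho(x)+t\,Dw+O(t^2),\qquad (Dw)_j=2\operatorname{Re}(w^HA_jx).$$

**Lemma 2.** *We have $Hx=\lambda x$, and the real-linear map $D$ sends $N$ injectively into $g^\perp$. In particular, $ck\le d-1$.*

*Proof.* For every $x'\ne0$,

$$\varphi(x')-\varphi(x)=2\,\frac{x'^H(H-\lambda I)x'}{x'^Hx'}+\|\rho(x')-\rho(x)\|^2. \tag{5}$$

Take $x'=x+tw$ with $w\perp x$. The term linear in $t$ must vanish, so $\operatorname{Re}(w^H(H-\lambda I)x)=0$. Since also $x^H(H-\lambda I)x=0$, we get $Hx=\lambda x$. It follows that $N\perp x$, and that $g^TDw=2\operatorname{Re}(w^HHx)=0$ for $w\in N$.

For nonzero $w\in N$, (5) now gives

$$\varphi(x+tw)-\varphi(x)=t^2\big(2w^H(H-\lambda I)w+\|Dw\|^2\big)+O(t^3).$$

As $w^H(H-\lambda I)w<0$, local minimality forces $Dw\ne0$. □

### 3.2 Global minimizers

Assume now that $x$ is a global minimizer of $\varphi$. Then $z\notin W$, and there is a smooth map

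$$f:P(\mathbb K^n)\to S^{d-1},\qquad f([x'])=\frac{\rho(x')-z}{\|\rho(x')-z\|}.$$

Let $U=N\oplus\mathbb Kx$ and $\hat g=g/\|g\|$.

**Lemma 3.** *If $ck=d-1$, then $[x]$ is the only point of $P(U)$ that $f$ maps to $\hat g$, and $f|_{P(U)}$ is a local diffeomorphism at $[x]$.*

*Proof.* Let $[x']\in P(U)$ and $f([x'])=\hat g$, so that $\rho(x')=z+sg$ with $s>0$. No point of $W$ is closer to $z$ than $\rho(x)$, so $s\ge1$. Therefore

$$\frac{x'^HHx'}{x'^Hx'}=g^T\rho(x')=\lambda+(s-1)\|g\|^2\ge\lambda .$$

On $P(U)$ the Rayleigh quotient of $H$ is at most $\lambda$, with equality only at $[x]$. Hence $[x']=[x]$.

In the chart $N\ni w\mapsto[x+w]$, the derivative of $f|_{P(U)}$ at $[x]$ is $w\mapsto Dw/\|g\|$. By Lemma 2 and $ck=d-1$, it is a bijection onto $g^\perp$. □

### 3.3 The obstruction in large dimension

A map with these properties cannot be defined on a projective space much larger than $P(U)$. We use two published results.

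The first is the theorem of Adams [12, Thm. 1.2]: for $k\ge1$ there is no continuous map

$$\mathbb RP^{k+r_{\mathbb R}(k)}/\mathbb RP^{k-1}\to S^k$$

whose restriction to the sphere $\mathbb RP^k/\mathbb RP^{k-1}$ has degree one.

The second concerns the Chern character $\operatorname{ch}$ in complex K-theory [15]. A generator $\sigma$ of $H^{2k}(S^{2k};\mathbb Z)$ equals $\operatorname{ch}\xi$ for some $\xi\in K(S^{2k})$. Moreover, $K(\mathbb CP^{n-1})=\mathbb Z[\mu]/(\mu^n)$ with $\operatorname{ch}\mu=e^u-1$, where $u$ generates $H^2(\mathbb CP^{n-1};\mathbb Z)$.

**Lemma 4.** *If $x$ is a global minimizer of $\varphi$ and $ck=d-1$, then (4) holds.*

*Proof.* We have $k\ge1$ because $d\ge2$, and $n\ge\dim U=k+1$.

Let $\mathbb K=\mathbb R$. By Lemma 3, the compact set $f(P(N))$ misses an open spherical cap around $\hat g$. Collapsing the complement of this cap to a point gives a map $\pi:S^k\to S^k$ for which $\pi\circ f$ is constant on $P(N)$. Thus $\pi\circ f$ descends to $P(\mathbb R^n)/P(N)$.

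On the sphere $P(U)/P(N)$, the point $\pi(\hat g)$ has a single preimage, at which the map is a local homeomorphism. The degree on this sphere is therefore $\pm1$, and we make it $1$ by a reflection if needed. If $n>k+r_{\mathbb R}(k)$, restriction to a subspace of dimension $k+r_{\mathbb R}(k)+1$ containing $U$ contradicts the theorem of Adams.

Let $\mathbb K=\mathbb C$. We follow the argument of Atiyah and Todd [13]. By Lemma 3, $f$ has degree $\pm1$ on $P(U)=\mathbb CP^k$, so $f^*\sigma=\pm u^k$. Put $t=e^u-1$. The powers $1,t,\dots,t^{n-1}$ form a basis of $H^*(\mathbb CP^{n-1};\mathbb Q)$, and the image of $\operatorname{ch}$ consists of their integer combinations. This image contains

$$\pm\operatorname{ch}(f^*\xi)=u^k=t^k\big(\log(1+t)/t\big)^k .$$

Hence the first $n-k$ coefficients of $(\log(1+t)/t)^k$ are integers. That is, $n-k\le r_{\mathbb C}(k)$. □

In summary, the position $k+1$ of $\lambda$ obeys the bound of Theorem 1(a) at a local minimizer of $\varphi$. At a global minimizer it obeys the bound of Theorem 1(b), unless $(d,n)$ is exceptional.

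## 4 Extension to general objective functions

We pass to a general $F$ by Moreau regularization, which produces a family of distance problems. Several vectors may have the same image under $\rho$, and their multipliers may differ. We therefore first perturb the matrices to single out the given vector.

*Proof of Theorem 1.* Let $\|x\|=1$ and $y_*=\rho(x)$. Let $\ell$ be the bound to be proved, or $n$ if that is smaller. If $0\in\partial F(y_*)$, then $g=0$ gives position one, so we assume $0\notin\partial F(y_*)$.

By separation and upper semicontinuity, there are $\nu\in\mathbb R^d$ and a closed ball $B$ of radius $2\tau>0$ around $y_*$ such that $g^T\nu\ge1$ for all $g\in\partial F(y)$, $y\in B$. The mean value theorem [14, Thm. 2.3.7] yields

$$F(y+t\nu)\ge F(y)+t\qquad\text{if } t\ge0\text{ and } y,\ y+t\nu\in B. \tag{6}$$

In case (a), let $\mathcal S$ be a closed neighborhood of $[x]$ on which $\mathcal F\ge F(y_*)$. In case (b), let $\mathcal S=P(\mathbb K^n)$, and shrink $B$ so that $F\ge F(y_*)$ on $W\cap B$. In both cases,

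$$[x']\in\mathcal S,\ \ \rho(x')\in B\quad\Longrightarrow\quad F(\rho(x'))\ge F(y_*). \tag{7}$$

For $0<\delta\le\tau/\|\nu\|$, put $A_j^\delta=A_j+\delta\nu_j(I-xx^H)$, and define $\rho^\delta$ and $H^\delta$ accordingly. For unit $x'$,

$$\rho^\delta(x')=\rho(x')+\delta s(x')\nu,\qquad s(x')=1-|x^Hx'|^2\in[0,1].$$

Let $B'$ be the closed ball of radius $\tau$ around $y_*$. If $\rho^\delta(x')\in B'$, then $\rho(x')\in B$. So (6) and (7) give

$$[x']\in\mathcal S,\ \ \rho^\delta(x')\in B'\quad\Longrightarrow\quad F(\rho^\delta(x'))\ge F(y_*)+\delta s(x'). \tag{8}$$

Fix $\delta$. For $\eta>0$, let $([x_\eta],z_\eta)$, with $\|x_\eta\|=1$, minimize

$$F(z)+\frac1{2\eta}\|\rho^\delta(x')-z\|^2$$

over the compact set $\mathcal S\times B'$. The minimum is at most $F(y_*)$, the value at $([x],y_*)$. Hence each cluster point $([\bar x],\bar z)$ as $\eta\to0$ satisfies $\bar z=\rho^\delta(\bar x)$ and $F(\bar z)\le F(y_*)$. By (8), $[\bar x]=[x]$ and $\bar z=y_*$. After adjusting phases, $x_\eta\to x$ and $z_\eta\to y_*$.

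For small $\eta$, the points $[x_\eta]$ and $z_\eta$ are interior to $\mathcal S$ and $B'$. Optimality in $z$ then gives

$$g_\eta:=\big(\rho^\delta(x_\eta)-z_\eta\big)/\eta\in\partial F(z_\eta),$$

and in particular $g_\eta\ne0$. Optimality in $x'$ says that $x_\eta$ minimizes $\|\rho^\delta(\cdot)-z_\eta\|^2$, locally in case (a) and globally in case (b). Section 3 applies to the matrices $A_j^\delta$, and a positive factor in $g$ does not change positions. Therefore

$$H^\delta(g_\eta)x_\eta=\lambda^{(\eta)}x_\eta,\qquad\lambda^{(\eta)}\le\lambda_\ell\big(H^\delta(g_\eta)\big).$$

These relations are preserved under limits, and the $g_\eta$ are bounded. Let $\eta\to0$ and then $\delta\to0$ along subsequences. We obtain $g\in\partial F(y_*)$ with $H(g)x=\lambda x$ and $\lambda\le\lambda_\ell(H(g))$. □

## 5 Extension to block vectors

We now replace $x$ by $X\in\mathbb K^{n\times p}$ with $\|X\|=1$. The matrices $Y=XX^H$ form the set $\mathcal D_p$ of positive semidefinite matrices of trace one and rank at most $p$. Write

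$$\rho(Y)=[\operatorname{tr}A_1Y,\dots,\operatorname{tr}A_dY]^T,\qquad W_p=\rho(\mathcal D_p),\qquad h=p+\tfrac12cp(p-1).$$

Here $h$ is the real dimension of the space of $p\times p$ Hermitian matrices over $\mathbb K$.

**Theorem 3.** *Let $n\ge2d$, let $F$ be locally Lipschitz, and let $y_*$ be a local minimizer of $F$ over $W_p$. There are $X$ with $\|X\|=1$ and $\rho(XX^H)=y_*$, and $g\in\partial F(y_*)$, such that $H(g)X=\lambda X$ for an eigenvalue $\lambda$ of position at most*

$$\ell_p=1+\max\Big\{0,\Big\lfloor\frac{d-h-1}{cp}\Big\rfloor\Big\}.$$

*If $F$ is $C^1$, this holds for every such $X$. For all $d$, $p$ and $n\ge2d$, the bound is attained at a global minimizer of some function $\|y-z\|^2$.*

We have $\ell_p=1$ exactly when $d\le h+cp$. This is the range in which $W_p$ is known to be convex for large $n$ [5, 10]. Step 1 below is the usual rank reduction [10, 11]. Barvinok [10] also settles a borderline dimension by topology, with a different argument.

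*Proof.* We first let $y_*=\rho(Y_*)$, $Y_*=XX^H$, be a point of $W_p$ nearest to some $z\notin W_p$. Put $g=y_*-z$, $H=H(g)$ and $\lambda=g^Ty_*$, and define $N$ and $k$ as in Section 3. For $Y\in\mathcal D_p$,

$$0\le\|\rho(Y)-z\|^2-\|g\|^2=2\operatorname{tr}\big((H-\lambda I)Y\big)+\|\rho(Y)-y_*\|^2. \tag{9}$$

Differentiating in $X$ gives $HX=\lambda X$. We assume $k\ge1$ and prove that $h+cpk\le d-1$, which is the stated bound.

*Step 1: the rank is full.* Suppose that $Y\in\mathcal D_p$ has rank less than $p$ and $\rho(Y)=y_*$. For a unit vector $w\in N$ and small $t>0$, the matrix $(1-t)Y+tww^H\in\mathcal D_p$ violates (9). So no such $Y$ exists, and the range $\Gamma$ of $Y_*$ has dimension $p$.

Moreover, $\rho$ is injective on traceless Hermitian matrices with range in $\Gamma$. Otherwise we could move from $Y_*$ along a kernel element until the rank drops.

*Step 2: counting dimensions.* Choose an orthonormal basis such that $e_1,\dots,e_k$ span $N$ and $e_{k+1},\dots,e_{k+p}$ span $\Gamma$. Let $\mathcal M$ consist of those $Y\in\mathcal D_p$ with range in $U=N\oplus\Gamma$ whose $\Gamma$-block is positive definite. As operators on $U$, they are uniquely of the form

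$$Y(S,T)=\frac{1}{1+\operatorname{tr}(TST^H)}\begin{bmatrix}T\\I\end{bmatrix}S\begin{bmatrix}T\\I\end{bmatrix}^H,\qquad S\succ0,\quad\operatorname{tr}S=1,\quad T\in\mathbb K^{k\times p}.$$

Thus $\mathcal M$ is a manifold of dimension $h-1+cpk$, and $Y_*=Y(S_*,0)$ for some $S_*$. With $H_N=(H-\lambda I)|_N\prec0$,

$$\operatorname{tr}\big((H-\lambda I)Y(S,T)\big)=\frac{\operatorname{tr}(H_NTST^H)}{1+\operatorname{tr}(TST^H)}.$$

This is of second order in $T$. So the derivative $D$ of $\rho|_{\mathcal M}$ at $Y_*$ takes values in $g^\perp$.

Suppose $D(\dot S,\dot T)=0$. Along $Y(S_*+t\dot S,t\dot T)$, the right side of (9) equals $2t^2\operatorname{tr}(H_N\dot TS_*\dot T^H)+O(t^3)$. This forces $\dot T=0$, and then $\dot S=0$ by Step 1. Hence $D$ is injective and $h+cpk\le d$.

*Step 3: the case of equality.* Suppose $h+cpk=d$, and define $f:\mathcal D_p\to S^{d-1}$ by $f(Y)=(\rho(Y)-z)/\|\rho(Y)-z\|$. By Step 2, $f|_{\mathcal M}$ is a local diffeomorphism at $Y_*$.

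Let $Y$ have range in $U$ and $f(Y)=\hat g:=g/\|g\|$. As in Lemma 3, $\rho(Y)=z+sg$ with $s\ge1$, so

$$\operatorname{tr}((H-\lambda I)Y)=(s-1)\|g\|^2\ge0.$$

Since $H_N\prec0$, the range of $Y$ lies in $\Gamma$ and $s=1$. Then $Y=Y_*$ by Step 1.

Let $J$ be the topological join of $p$ copies of $P(\mathbb K^n)$. Define $\psi:J\to\mathcal D_p$ by sending the point with weights $t_i$ and unit representatives $x_i$ to $\sum_it_ix_ix_i^H$. With $E_i=\operatorname{span}(e_1,\dots,e_{k+i})$ and $E_0=N$, let

$$J_0=P(E_1)*\dots*P(E_p)\subset J.$$

Its dimension is $p-1+c\sum_i(k+i-1)=d-1$. It has a single top cell, given by $t_i>0$ and $x_i\notin E_{i-1}$ for all $i$. This cell carries the nonzero class of $H_{d-1}(J_0;\mathbb F_2)=\mathbb F_2$.

For a point of $J_0$, the $\Gamma$-block of $[\sqrt{t_1}x_1,\dots,\sqrt{t_p}x_p]$ is upper triangular. It is nonsingular exactly on the top cell. Every $S\succ0$ has a unique, smoothly varying factorization $S=RR^H$ with $R$ upper triangular and of positive diagonal. Hence $\psi$ maps the top cell diffeomorphically onto $\mathcal M$, and maps no other point of $J_0$ into $\mathcal M$.

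It follows that $\hat g$ has exactly one preimage under $f\circ\psi|_{J_0}$, at which this map is a local homeomorphism. The generator $\sigma$ of $H^{d-1}(S^{d-1};\mathbb F_2)$ therefore has a nonzero pullback to $J_0$.

*Step 4: a Steenrod square.* We use standard facts from [16]. A join of $p$ connected complexes is naturally homotopy equivalent to the $(p-1)$-fold suspension of their smash product. So $\widetilde H^*(J;\mathbb F_2)$ is the ideal generated by $u_1\cdots u_p$ in

$$\mathbb F_2[u_1,\dots,u_p]/(u_1^n,\dots,u_p^n),\qquad\deg u_i=c,$$

with degrees shifted by $p-1$. This identification commutes with Steenrod squares. Restriction to $J_0$ sets $u_i^{k+i}=0$ for each $i$.

Let $q$ be the polynomial corresponding to $(f\circ\psi)^*\sigma$. It has degree $d-p>0$. By Step 3 it contains the monomial $m=\prod_iu_i^{k+i-1}$, the only one of that degree to survive on $J_0$. On the sphere $\mathrm{Sq}^{d-p}\sigma=0$, so

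$$q^2=\mathrm{Sq}^{d-p}q=0.$$

In characteristic two, $q^2$ is the sum of the squares of the distinct monomials of $q$. Hence $m^2=0$, which means $n\le2(k+p-1)$. As $k+p\le h+cpk=d$, this contradicts $n\ge2d$. The bound is proved for nearest points.

*Step 5: general $F$.* Choose a closed ball $B$ around $y_*$ with $F\ge F(y_*)$ on $W_p\cap B$. Let $(Y_\eta,z_\eta)$ minimize

$$F(z)+\|z-y_*\|^2+\frac1{2\eta}\|\rho(Y)-z\|^2$$

over $\mathcal D_p\times B$. The minimum is at most $F(y_*)$. As in Section 4, it follows that $z_\eta\to y_*$ and $\rho(Y_\eta)\to y_*$ as $\eta\to0$. For small $\eta$,

$$g_\eta:=(\rho(Y_\eta)-z_\eta)/\eta\in\partial F(z_\eta)+2(z_\eta-y_*).$$

Either $g_\eta=0$, or $\rho(Y_\eta)$ is a point of $W_p$ nearest to $z_\eta\notin W_p$. In both cases, writing $Y_\eta=X_\eta X_\eta^H$, we have $H(g_\eta)X_\eta=\lambda^{(\eta)}X_\eta$ in position at most $\ell_p$. A convergent subsequence gives the required $X$ and $g$.

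If $F$ is $C^1$, then $g=\nabla F(y_*)$ and $\lambda=g^Ty_*$ do not depend on $X$. Every unit $X$ with $\rho(XX^H)=y_*$ is a local minimizer, and its stationarity condition is $H(g)X=\lambda X$. Sharpness is shown in Example 2. □

## 6 Examples

The following examples prove Theorem 2 and the last assertion of Theorem 3. In each of them $F(y)=\|y-z\|^2$, so the multiplier $g=\nabla F$ is unique. If fewer than $d$ matrices are specified, the remaining matrices and the corresponding entries of $z$ are zero.

**Example 1** (Theorem 2(a)). Let $k=\lfloor(d-1)/c\rfloor$ and $n\ge k+1$. For a unit vector $x=(u,v,w)\in\mathbb K\times\mathbb K^k\times\mathbb K^{n-k-1}$, put

$$\rho(x)=\big(|u|^2-\|v\|^2+2\|w\|^2,\ 2\bar uv\big)\in\mathbb R\times\mathbb R^{ck},\qquad z=(\tfrac12,0).$$

With $a=\|v\|^2$ and $b=\|w\|^2$, we find

$$\mathcal F(x)=\tfrac14+2a+b+b^2-8ab.$$

So $x=(1,0,0)$ is a local minimizer. There $H(g)=\operatorname{diag}(1,-I_k,2I)$ and $\lambda=1$, which has position $k+1$.

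If $k\ge1$ and $n\ge k+2$, then $\mathcal F=0$ at $a=b=\frac12$, and this local minimizer is not global. In particular, Corollary 1 does not extend to three Hermitian matrices.

**Example 2** (Theorems 2(b) and 3). Let $k=\ell_p-1$ and $n\ge p+k$. Position one needs no example, so assume $k\ge1$. Then $h+cpk+1\le d$. Partition $Y\in\mathcal D_p$ according to $\mathbb K^p\oplus\mathbb K^k\oplus\mathbb K^{n-p-k}$. In orthonormal real coordinates, put

$$\rho(Y)=(Y_{11},\,Y_{21},\,\operatorname{tr}Y_{33}),\qquad z=\big((\tfrac1p-\varepsilon)I_p,\,0,\,-1\big),\qquad\varepsilon=\frac1{8p^2}.$$

Let $Y_*=\operatorname{diag}(I_p/p,0,0)$, $E=Y_{11}-I_p/p$ and $s=\operatorname{tr}Y_{33}$. Since $\operatorname{tr}E=-\operatorname{tr}Y_{22}-s$,

$$F(\rho(Y))-F(\rho(Y_*))=\|E\|^2+\|Y_{21}\|^2-2\varepsilon\operatorname{tr}Y_{22}+s^2+2(1-\varepsilon)s.$$

If $\|E\|\ge1/(2p)$, then $\|E\|^2\ge2\varepsilon\ge2\varepsilon\operatorname{tr}Y_{22}$. Otherwise $Y_{11}\succeq I_p/(2p)$, and the rank constraint gives $Y_{22}=Y_{21}Y_{11}^{-1}Y_{21}^H$. In that case

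$$2\varepsilon\operatorname{tr}Y_{22}\le4p\varepsilon\|Y_{21}\|^2\le\|Y_{21}\|^2.$$

Thus $Y_*$ is a global minimizer. There $H(g)=2\operatorname{diag}(\varepsilon I_p,0_k,I)$ and $\lambda=2\varepsilon$, which has position $k+1=\ell_p$. For $p=1$ we have $h=1$, and $\ell_1$ is the bound of Theorem 1(b).

**Example 3** (Theorem 2(c)). We use the classical Hopf construction. Let $n=k+r$. Suppose that $\beta:\mathbb K^r\times\mathbb K^k\to\mathbb R^{ck}$ is real-bilinear, with

$$\|\beta(u,v)\|=\|u\|\,\|v\|,\qquad\beta(\alpha u,\alpha v)=\beta(u,v)\quad\text{for }\alpha\in\mathbb K,\ |\alpha|=1.$$

The $d=ck+1$ components of $(\|u\|^2-\|v\|^2,\,2\beta(u,v))$ are then Hermitian forms on $\mathbb K^n$. Their joint numerical range lies on the unit sphere. For $z=(\frac12,0)$, every unit vector $x=(u,0)$ is therefore a global minimizer. There $H(g)=\operatorname{diag}(I_r,-I_k)$ and $\lambda=1$, which has position $k+1$.

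For $\mathbb K=\mathbb R$, the Hurwitz–Radon theorem provides such a $\beta$ for every $r\le r_{\mathbb R}(k)$; see [17]. For $\mathbb K=\mathbb C$ and $r=1$, take $\beta(u,v)=\bar uv$.

For $\mathbb K=\mathbb C$ and $r=2$, the pair $(d,n)$ is exceptional only if $k$ is even. Split $v$ into $k/2$ pairs $(v_1,v_2)$, and map each pair to

$$\big(\bar u_1v_1+u_2\bar v_2,\ \ \bar u_1v_2-u_2\bar v_1\big)\in\mathbb C^2.$$

This vector is invariant under a common phase change. Its squared norm is $\|u\|^2(|v_1|^2+|v_2|^2)$, because the cross terms cancel. Together these maps give the required $\beta$.

## 7 Conclusions

The eigenvalue ordering known for two Hermitian matrices has a sharp counterpart for any number of matrices and any locally Lipschitz objective. To find all global minimizers among the solutions of the NEPv, it suffices to consider the lowest $\lfloor d/2\rfloor$ eigenvalues in the complex case and the lowest $d-1$ in the real case. One more eigenvalue may be needed for the sizes in (4). These are necessary conditions, and we do not claim that they certify a global minimizer.

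The largest possible position is determined for all $d$ and $n$ in the real case, and for $d\not\equiv1\pmod{48}$ in the complex case. For $\mathbb K=\mathbb C$, $d=2k+1$ and $24\mid k$, we have not decided whether position $k+1$ occurs when $k+3\le n\le k+r_{\mathbb C}(k)$. By Lemma 1, this leaves fewer than $\log_2d$ sizes for each such $d$. For block vectors with $p\ge2$, we have not determined the smallest $n$ from which Theorem 3 holds.

## A Proof of Lemma 1

Let $\omega(t)=(\log(1+t)/t)^k$. Expansion gives

$$\omega(t)=1-\frac k2\,t+\frac{k(3k+5)}{24}\,t^2+\cdots.$$

The coefficient of $t$ is an integer exactly when $k$ is even. For even $k$, the number $3k+5$ is coprime to $24$. So the coefficient of $t^2$ is then an integer exactly when $24\mid k$. This proves the first two statements.

Suppose that $\omega$ has integer coefficients modulo $t^r$, with $r\ge2$. From $\log(1+2t+t^2)=2\log(1+t)$ we obtain

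$$(1+t/2)^k=\omega(t)/\omega(2t+t^2).$$

Since $\omega(0)=1$, this series has constant term one and integer coefficients modulo $t^r$. Its logarithmic derivative $k/(2+t)$ therefore has integer coefficients modulo $t^{r-1}$. The coefficient of $t^{r-2}$ is $\pm k/2^{r-1}$, so $2^{r-1}$ divides $k$. □
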